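\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The Limits of Bound Tightening]{The Limits of Bound Tightening for\\
Poisoning Attacks on Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how tight the variable bounds in global optimization models
for poisoning $\ell_2$-regularized logistic regression can be made. An
attacker adds $q=\rho n\le n$ points from the unit box, half with each
label, to $n$ clean observations, and a bound has to hold for every
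attack. We assume that the clean model classifies at least $q/50$
observations of each class correctly with margin at least~$2$. On
every such dataset, the convex preprocessing of Costa, Pinheiro, and
Schmidt overestimates the largest possible change of any coefficient
or clean margin by at most a factor that depends only on~$\rho$. If,
in addition, the ridge penalty of the clean model is at most
$\sqrt{nq}$, the worst-case factor is
$(2.489\ldots+o(1))\,\rho^{-1}\log(1/\rho)$ as $\rho\to0$. One further
convex inequality lowers the leading constant to~$1$, and achieving
any smaller constant is NP-hard. The scores of the poisoning points
are harder to bound: for every fixed rational $\rho\in(0,1]$, it is
NP-hard to enclose their range within any constant factor of its
width.
\end{abstract}

\keywords{Data poisoning, Logistic regression, Bilevel optimization,
Bound tightening, Hardness of approximation}
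\subjclass[2020]{Primary 90C26; Secondary 90C60, 68Q17, 62J12}

\maketitle

\section{Introduction}

A classifier that is trained on data from untrusted sources can be
manipulated by anyone who is able to add observations. Finding the
most harmful such \emph{poisoning attack} is a bilevel optimization
problem. Global solvers for it need bounds on the variables that
remain valid whatever the attacker does, and their relaxations are
built from these bounds. The bounds are also of interest in
themselves, since they certify how far an attack can move a
coefficient or a prediction.

Costa, Pinheiro, and Schmidt~\cite{CPS} consider
$\ell_2$-regularized logistic regression with a fixed number of
poisoning points, prescribed labels, and features in the unit box.
They derive a single-level formulation whose only nonconvex
constraints are bilinear. They bound its variables by optimizing over
a convex set~$\cB$ that contains all classifiers the attacker can
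induce. In their experiments, this preprocessing shrinks the intervals
for the coefficients and the clean margins considerably, but has
little effect on those for the poisoning points. They do not estimate
the distance between their bounds and the exact ranges, and they name
tighter bounds on the poisoning variables as a topic for future work.

Which classifiers can be induced has mainly been studied for one
target at a time. Liu and Zhu~\cite{LZ} determine how many
observations are needed to teach a given logistic regression model
when the features are unrestricted. Lu, Kamath, and Yu~\cite{LKY} give
the corresponding threshold in the presence of clean data. Their
condition remains necessary for features in a box, but it is no longer
sufficient. Koh, Steinhardt, and Liang~\cite{KSL} show that two
poisoning locations suffice for such models if fractional copies are
allowed. We use both the inequality behind the threshold
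in~\cite{LZ,LKY} and the idea of two locations. The certificates of
Steinhardt, Koh, and Liang~\cite{SKL} concern the loss rather than
individual variables, and Sosnin et al.~\cite{Sosnin} obtain exact
certificates by mixed-integer programming.

The complexity of finding bounds has been considered for linear
bilevel problems. Kleinert et al.~\cite{KLPS} show that verifying a
given big-$M$ is hard, whereas Buchheim~\cite{Buchheim} computes a
valid, possibly very large, one in polynomial time. Brieden~\cite{Brieden}
shows that norm maximization over polytopes admits no constant-factor
approximation unless $\mathrm{P}=\mathrm{NP}$, which is the phenomenon
behind our result on the poisoning variables. We are not aware of an
earlier approximation guarantee or hardness result for the bounds in
the model of~\cite{CPS}.

In this paper, we determine how far these bounds can be improved. Let
$\rho=q/n\le1$ be the ratio of poisoning points to clean observations,
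and let half of the poisoning points have each label. We assume that
the clean model is confident on a few observations of each class; see
(A1) below. We first prove a lower bound that holds for every such
dataset: if $\cB$ is contracted toward the clean classifier by a
factor depending only on~$\rho$, then every point of the contracted
set is induced by some attack. No valid bound can cut into this set,
whatever the dimension and the regularization parameter. We then
measure an upper bound by its distance from the value at the clean
classifier. If the clean ridge penalty is at most $\sqrt{nq}$, the
worst-case factor by which $\cB$ overestimates this distance is
\[
  \Bigl(\frac{\log 2}{\kappa}+o(1)\Bigr)\frac{\log(1/\rho)}{\rho}
  \quad\text{as }\rho\to0,
  \qquad \kappa=0.27846\ldots,
\]
where $\kappa$ is the value of Lambert's function at $1/e$. One
additional convex inequality removes the constant
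$\log2/\kappa=2.489\ldots$, and no polynomial-time method can lower
the leading constant further unless $\mathrm{P}=\mathrm{NP}$. Without
the condition on the penalty, the new bounds are within $5/4+o(1)$ of
this limit.

For the scores of the poisoning points, the answer is different. The
exponential-time vertex enumeration described in~\cite{CPS} has a
guarantee depending only on~$\rho$ once $q\ge200$. In contrast, every
constant factor is NP-hard to achieve, at every fixed
rational~$\rho\le1$. This includes the budgets from $5\,\%$ to
$20\,\%$ used in~\cite{CPS}.

Section~\ref{sec:model} contains the model, the bounds, and our
assumptions. We prove the guarantees in Section~\ref{sec:guarantees}
and the matching example and hardness results in
Section~\ref{sec:lower}. Section~\ref{sec:conclusion} discusses the
scope of the results.

\section{Model}
\label{sec:model}

Let $\cX:=\{1\}\times[0,1]^{d-1}$, where the first coordinate encodes
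the intercept. The clean observations are
$(x_i,y_i)\in\cX\times\{0,1\}$ for $i=1,\dots,n$. We write
\[
  \phi(\theta):=\log(1+e^\theta),\quad \sigma:=\phi',\quad
  s_i:=1-2y_i,\quad \theta_i(\beta):=s_i\beta^\top x_i .
\]
Thus, a negative \emph{signed margin} $\theta_i$ means that
observation~$i$ is classified correctly. For $\lambda>0$, let
\[
  \cL(\beta):=\sum_{i=1}^n\phi(\theta_i(\beta)),\qquad
  F(\beta):=\cL(\beta)+\lambda\|\beta\|_2^2 .
\]
The unique minimizer $\beta^0$ of $F$ is the \emph{clean classifier}.
We use $\theta_+:=\max\{\theta,0\}$ and $\theta_-:=\max\{-\theta,0\}$.

\subsection{Poisoning Attack}

Throughout, $q$ is even with $2\le q\le n$, and we set $\rho:=q/n$ and
$N:=n+q$. The attacker chooses $x_1^p,\dots,x_q^p\in\cX$. The labels
are fixed, with $q/2$ points in each class, and $s_k^p$ denotes the
corresponding signs. By strong convexity, the defender learns $\beta$
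if and only if
\begin{equation}\label{eq:stat}
  \nabla F(\beta)+\sum_{k=1}^q s_k^p\alpha_k^p x_k^p=0,
  \qquad \alpha_k^p:=\sigma(\theta_k^p),\quad
  \theta_k^p:=s_k^p\beta^\top x_k^p .
\end{equation}
We call such a pair $(x^p,\beta)$ \emph{feasible}. The compact set of
all $\beta$ that occur in feasible pairs is denoted by $\cS$, and the
set of all \emph{poisoning scores} $\beta^\top x_k^p$ that occur is
denoted by $\Xi$.

\subsection{Valid Bounds}

We recall the construction in~\cite[Section~3.4]{CPS}. Let
\[
  H(r):=2\lambda r^2+\sum_{i=1}^n\phi(-r\|x_i\|_2)+q\,\phi(-r\sqrt d).
\]
The set $\{r\ge0:H(r)\le N\log2\}$ is an interval $[0,R]$ with $R>0$.
For $y\in\{0,1\}$, put
$C_j^y:=\sum_{i:y_i=y}x_{i,j}\,\sigma(R\|x_i\|_2)+\frac q2\sigma(R\sqrt d)$.
It is shown there that $\cS$ is contained in
\[
  \cB:=\left\{\beta\ \middle|\
  \begin{array}{l}
    \|\beta\|_2\le R,\quad -C_j^0\le2\lambda\beta_j\le C_j^1\ \text{ for all } j,\\[1mm]
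    \cL(\beta)+2\lambda\|\beta\|_2^2\le N\log2-q\,\phi(-R\sqrt d)
  \end{array}\right\}.
\]
The bounds on $\beta_j$ and $\theta_i$ in~\cite{CPS} are the extreme
values of these linear functions over~$\cB$.

To strengthen them, we use $\psi(\theta):=\theta\sigma(\theta)$. Let
$\kappa$ be defined by $\kappa e^\kappa=1/e$. Since $\psi'(\theta)$
has the sign of $1+\theta+e^\theta$, the function $\psi$ decreases on
$(-\infty,-1-\kappa]$ and increases afterwards. Its minimum is
$-\kappa$. Together with $\psi(\theta)=\theta+\psi(-\theta)$, this
gives
\begin{equation}\label{eq:psi}
  \psi(\theta)\ge\theta_+-\kappa .
\end{equation}
Let $N_y$ be the number of clean and poisoning points with label~$y$.
For $K>0$, define the compact convex set
\[
  \cC_K:=\Bigl\{\beta\ \Big|\
  \sum_{i=1}^n\theta_i(\beta)_++2\lambda\|\beta\|_2^2\le KN,\quad
  -N_0\le2\lambda\beta_j\le N_1\ \text{ for all } j\Bigr\}.
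\]
Inequality~\eqref{eq:slack} below is the necessary condition
of~\cite{LZ,LKY}, written for our model.

\begin{prop}\label{prop:valid}
Every $\beta\in\cS$ satisfies
\begin{equation}\label{eq:slack}
  \sum_{i=1}^n\psi(\theta_i(\beta))+2\lambda\|\beta\|_2^2\le\kappa q .
\end{equation}
Moreover, $\cS\cup\{\beta^0\}\subseteq\cC_\kappa$,
$\cB\subseteq\cC_{\log2}$, and $\lambda\|\beta^0\|_2^2\le\kappa n/2$.
\end{prop}

\begin{proof}
The left-hand side of~\eqref{eq:slack} is $\beta^\top\nabla F(\beta)$.
By~\eqref{eq:stat}, it equals $-\sum_k\psi(\theta_k^p)\le\kappa q$,
and it vanishes at $\beta^0$. Now~\eqref{eq:psi} gives the nonlinear
constraint of $\cC_\kappa$, with right-hand side $\kappa n$ in the
case of $\beta^0$. The linear constraints follow from the components
of~\eqref{eq:stat} and of $\nabla F(\beta^0)=0$, because features and
sigmoid values lie in $[0,1]$. Finally,
$\cB\subseteq\cC_{\log 2}$ follows from $\phi(\theta)\ge\theta_+$ and
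$C_j^y\le N_y$.
\end{proof}

\subsection{Quality of a Bound}

For $c\ne0$ and a compact set $\mathcal A$, let
\[
  \Delta_c(\mathcal A):=\max_{\beta\in\mathcal A}c^\top(\beta-\beta^0).
\]
Thus, $\Delta_c(\cS)$ is the largest increase of $c^\top\beta$ that an
attack can cause. We say that a number $U$ is an upper bound on
$c^\top\beta$ \emph{with factor}~$\gamma$ if
\[
  \Delta_c(\cS)\le U-c^\top\beta^0\le\gamma\,\Delta_c(\cS).
\]
Lower bounds correspond to $-c$. If both bounds have factor~$\gamma$,
the resulting interval is at most $\gamma$ times as wide as the exact
range. We use the following assumptions.
\begin{itemize}
\item[(A1)] Each class contains at least $q/50$ clean observations
  with $\theta_i(\beta^0)\le-2$.
\item[(A2)] $\lambda\|\beta^0\|_2^2\le\sqrt{nq}$.
\end{itemize}
Some condition like (A1) is needed. If $d=1$ and the clean labels are
balanced, then $\cS=\{0\}$, whereas $\cB$ contains a neighborhood
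of~$0$. Assumption (A2) only affects the leading constant. By
Proposition~\ref{prop:valid}, it holds automatically for
$\rho\ge0.02$.

\section{Guarantees for Convex Preprocessing}
\label{sec:guarantees}

To induce a classifier $\beta$, the attacker has to cancel
$\nabla F(\beta)$. In Section~\ref{sec:two}, we give a condition under
which this is possible with points in the box and exact class counts.
In Section~\ref{sec:step}, we estimate how much a short step away from
$\beta^0$ changes the gradient. The guarantees follow in
Sections~\ref{sec:clean} and~\ref{sec:poison}.

\subsection{Attacks with Two Locations}
\label{sec:two}

Fix $\beta$. Let $x^+$ and $x^-$ be vertices of $\cX$ that maximize
and minimize $\beta^\top x$, respectively, and set
$T_\pm:=\pm\beta^\top x^\pm$. We define the seminorms
\[
  \nu_\pm(w):=\sum_{j=2}^d|\beta_j|\,|w_j-w_1x_j^\pm| .
\]

\begin{lem}\label{lem:two}
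Let $T_\pm\ge1.8$ and $0\le\eta\le1/30$. Suppose that $w\in\R^d$
satisfies
\begin{equation}\label{eq:wcond}
  \max_j\bigl(|w_j|+|w_1-w_j|\bigr)\le\eta,\quad
  |\beta^\top w|\le2\kappa-\eta,\quad
  \nu_\pm(w)\le2\kappa+\eta T_\pm .
\end{equation}
Then there are $x^{(0)},x^{(1)}\in\cX$ with
\begin{equation}\label{eq:pair}
  \sigma(\beta^\top x^{(0)})\,x^{(0)}-\sigma(-\beta^\top x^{(1)})\,x^{(1)}=w .
\end{equation}
\end{lem}

\begin{proof}
We first choose the two sigmoid values. Let
$g(\alpha):=\alpha\log\frac{\alpha}{1-\alpha}$, so that
$g(\sigma(\theta))=\psi(\theta)$. We have
\[
  g'(\alpha)=\log\frac{\alpha}{1-\alpha}+\frac1{1-\alpha},\qquad
  g''(\alpha)=\frac1{\alpha(1-\alpha)^2}>0 .
\]
The minimum $-\kappa$ of $g$ is attained at
$\alpha^*:=\kappa/(1+\kappa)=0.2178\ldots$. Moreover, $g''\le8$ holds
on $[0.2,0.24]$, and $|g'|\le4$ holds on $[0.2,0.684]$. Consider
\[
  G(\alpha):=g(\alpha+w_1/2)+g(\alpha-w_1/2).
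\]
Since $|w_1|\le\eta$, Taylor's theorem gives
$G(\alpha^*)\le-2\kappa+2\eta^2\le\beta^\top w$. Convexity gives
$G(2/3)\ge\frac43\log2>2\kappa\ge\beta^\top w$. Hence, there is an
$\alpha\in[\alpha^*,2/3]$ such that $\alpha_0:=\alpha+w_1/2$ and
$\alpha_1:=\alpha-w_1/2$ satisfy
\[
  g(\alpha_0)+g(\alpha_1)=\beta^\top w,\qquad
  |g(\alpha_0)-g(\alpha_1)|\le4\eta .
\]

Next, consider the nonempty box of all $h\in\R^d$ with
\[
  h_1=2\alpha,\qquad |w_j|\le h_j\le2\alpha-|w_1-w_j|,\quad j=2,\dots,d .
\]
At its vertices corresponding to $x^+$ and $x^-$, the function
$\beta^\top h$ takes the values $\pm(2\alpha T_\pm-\nu_\pm(w))$.
By~\eqref{eq:wcond},
\[
  2\alpha T_\pm-\nu_\pm(w)\ge1.8\,(2\alpha^*-\eta)-2\kappa>0.16>4\eta .
\]
Thus, the box contains a point $h$ with
$\beta^\top h=g(\alpha_0)-g(\alpha_1)$. We set
\[
  x^{(0)}:=\frac{h+w}{2\alpha_0},\qquad x^{(1)}:=\frac{h-w}{2\alpha_1}.
\]
The constraints on $h$ imply $x^{(0)},x^{(1)}\in\cX$. Furthermore,
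$\beta^\top x^{(0)}=g(\alpha_0)/\alpha_0$ and
$-\beta^\top x^{(1)}=g(\alpha_1)/\alpha_1$. The sigmoid values
in~\eqref{eq:pair} are therefore $\alpha_0$ and $\alpha_1$, which
proves the claim.
\end{proof}

The left-hand side of~\eqref{eq:pair} is the gradient contribution of
one point of each label. The next lemma applies this to gradients that
are given as combinations of points of the box.

\begin{lem}\label{lem:cancel}
Let $T_\pm\ge1.8$, let $r\ge1$ be an integer, and let
$v=\sum_l\delta_lx_l+u$ with $x_l\in\cX$, $\delta_l\in\R$, and
$u\in\R^d$. Define
\[
  P:=\sum_l|\delta_l|+3\|u\|_\infty,\qquad
  Q:=\sum_l|\delta_l\,\beta^\top x_l|+\|\beta\|_2\|u\|_2 .
\]
If $P\le r/30$ and $P+Q\le2\kappa r$, there are $r$ poisoning points
of each label whose gradient contributions at $\beta$ sum to $-v$.
\end{lem}

\begin{proof}
For $x\in\cX$, we have $|x_j|+|x_1-x_j|=1$ and
$\nu_\pm(x)=T_\pm\mp\beta^\top x$. Since
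$\sum_{j\ge2}|\beta_j|x_j^\pm=T_\pm\mp\beta_1$, we also have
\[
  \nu_\pm(u)\le\sum_{j\ge2}|\beta_ju_j|+|u_1|\,(T_\pm+|\beta_1|)
  \le\|\beta\|_2\|u\|_2+\|u\|_\infty T_\pm .
\]
It follows that $|v_j|+|v_1-v_j|\le P$, $|\beta^\top v|\le Q$, and
$\nu_\pm(v)\le Q+PT_\pm$. We apply Lemma~\ref{lem:two} with $w=-v/r$
and $\eta=P/r$ and take $r$ copies of each of the two points.
\end{proof}

\subsection{The Effect of a Short Step}
\label{sec:step}

The following estimate is the source of the logarithm in our results.

\begin{lem}\label{lem:step}
Let $\theta^0,\theta'\in\R$ and $0<t\le1/4$. Define
$\theta:=(1-t)\theta^0+t\theta'$ and
\[
  \delta:=|\sigma(\theta)-\sigma(\theta^0)|,\qquad
  Y:=2\theta'_++\theta^0_++5,\qquad Z:=\sigma(\theta^0)\,\theta'_- .
\]
Then
\[
  \delta\le t\,(Y/4+Z),\qquad
  \delta|\theta|\le t\,\bigl(Y+Z+Z\log(1/t)\bigr).
\]
\end{lem}

\begin{proof}
Let $D:=|\theta-\theta^0|$ and $\Lambda:=\log(1/t)>1$. From
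$\sigma'\le1/4$ and $\sigma'\le\sigma$, we obtain
\begin{equation}\label{eq:sig}
  \delta\le D/4,\qquad
  \delta\le\sigma(\max\{\theta,\theta^0\})\min\{1,D\}.
\end{equation}
We also have
\begin{equation}\label{eq:sig2}
  \delta|\theta|\le D .
\end{equation}
Indeed, if $\theta$ and $\theta^0$ have opposite signs, then
$|\theta|\le D$. Otherwise, by symmetry, we may assume that both are
nonpositive. With $m:=\min\{|\theta|,|\theta^0|\}$,
\eqref{eq:sig} then gives
$\delta|\theta|\le\sigma(-m)\min\{1,D\}(m+D)\le(\kappa+1/2)D$.
We now distinguish four cases.

If $\theta<\theta^0\le0$, then $D\le t\theta'_-$, so that
$\delta\le\sigma(\theta^0)D\le tZ$. Using also
$\delta\le e^{-|\theta^0|}$, we get
\[
  \delta|\theta|\le\delta\Lambda+\delta\,(|\theta^0|-\Lambda)_++\delta D
  \le tZ\Lambda+e^{-\Lambda}+tZ ,
\]
and $e^{-\Lambda}=t\le tY$.

If $\theta<\theta^0$ and $\theta^0>0$, then
$D\le t(\theta^0_++\theta'_-)\le t(Y+2Z)$. If $\theta\ge\theta^0$ and
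$\theta^0_-\le\theta'_+$, then $D\le2t\theta'_+\le tY$. In both cases,
the claims follow from~\eqref{eq:sig} and~\eqref{eq:sig2}.

Finally, let $\theta\ge\theta^0$ and $\theta^0_->\theta'_+$. Then
$D\le2t\theta^0_-$. Hence, $\theta\le-\theta^0_-/2$ and
$D\le4t|\theta|$. By~\eqref{eq:sig}, we obtain
$\delta\le4t|\psi(\theta)|\le4\kappa t\le tY/4$ and
$\delta|\theta|\le4t\theta^2e^{-|\theta|}\le16e^{-2}t\le tY$.
\end{proof}

\subsection{Bounds on Coefficients and Clean Margins}
\label{sec:clean}

For $K\in[\kappa,\log2]$, we set
\[
  K^*:=K+\frac{\lambda\|\beta^0\|_2^2}{2N}\le K+\frac\kappa4<0.77 .
\]

\begin{thm}\label{thm:inner}
Suppose that \textup{(A1)} holds. Let $K\in[\kappa,\log2]$, and let
$t\in(0,1]$ satisfy
\begin{equation}\label{eq:t}
  tN\bigl(K^*\log(1/t)+100\bigr)\le\kappa q .
\end{equation}
Then
\[
  \beta^0+t\,(\cC_K-\beta^0)\subseteq\cS\subseteq\cC_K .
\]
\end{thm}

\begin{proof}
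The second inclusion follows from Proposition~\ref{prop:valid}. Let
$\beta'\in\cC_K$ and $\beta:=(1-t)\beta^0+t\beta'\in\cC_K$. We denote
the margins of $\beta^0$, $\beta'$, and $\beta$ by $\theta_i^0$,
$\theta_i'$, and $\theta_i$. By~\eqref{eq:t}, we have
$tN\le0.0028\,q$, and in particular $t\le0.0028$.

For each class, the average of $\theta_i$ over the observations in
(A1) is at most
\[
  -2(1-t)+\frac{50\,tKN}{q}<-1.8 .
\]
Thus, $T_\pm\ge1.8$ holds for $\beta$. Since $\nabla F(\beta^0)=0$, we
can write
\[
  \nabla F(\beta)=\sum_{i=1}^n s_i\bigl(\sigma(\theta_i)-\sigma(\theta_i^0)\bigr)x_i+u,
  \qquad u:=2\lambda t\,(\beta'-\beta^0).
\]
The constraints of $\cC_K$ give $\|u\|_\infty\le tN$ and
$\|\beta\|_2\|u\|_2\le2tKN$.

Let $Y_i$ and $Z_i$ be as in Lemma~\ref{lem:step}. Then
$\sum_iY_i\le(2K+\kappa+5)N\le6.7N$. To bound $\sum_iZ_i$, we multiply
$\nabla F(\beta^0)=0$ by $\beta'$ and obtain
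\begin{align*}
  \sum_{i=1}^nZ_i
  &=\sum_{i=1}^n\sigma(\theta_i^0)(\theta_i')_++2\lambda(\beta^0)^\top\beta'\\
  &\le\sum_{i=1}^n(\theta_i')_++2\lambda\|\beta'\|_2^2+\frac\lambda2\|\beta^0\|_2^2
  \le K^*N .
\end{align*}
By Lemma~\ref{lem:step}, the quantities of Lemma~\ref{lem:cancel} for
$v=\nabla F(\beta)$ therefore satisfy
\begin{equation}\label{eq:PQ}
  P\le5.5\,tN,\qquad Q\le tN\bigl(K^*\log(1/t)+9\bigr).
\end{equation}
Now~\eqref{eq:t} yields $P\le q/60$ and $P+Q\le\kappa q$.
Lemma~\ref{lem:cancel} with $r=q/2$ provides an attack
satisfying~\eqref{eq:stat}.
\end{proof}

\begin{cor}\label{cor:factor}
Suppose that \textup{(A1)} holds, and let $c\ne0$. Maximizing
$c^\top\beta$ over $\cB$ or over $\cC_\kappa$ gives an upper bound
with factor $O(\rho^{-1}\log(e/\rho))$, where the implied constant is
absolute. As $\rho\to0$, the factor is at most
\[
  (A+o(1))\,\frac{\log(1/\rho)}{\rho},
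\]
where $o(1)$ depends only on $\rho$ and $A$ is given as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & with \textup{(A2)} & without \textup{(A2)}\\
\midrule
$\cB$ & $\log2/\kappa$ & $\log2/\kappa+1/4$\\
$\cC_\kappa$ & $1$ & $5/4$\\
\bottomrule
\end{tabular}
\end{center}
\end{cor}

\begin{proof}
Theorem~\ref{thm:inner} gives $\Delta_c(\cC_K)\le\Delta_c(\cS)/t$. We
choose $t$ such that~\eqref{eq:t} holds with equality, i.e.,
\[
  \frac1t=\frac{1+\rho}{\kappa\rho}\bigl(K^*\log(1/t)+100\bigr).
\]
Then $1/t=O(\rho^{-1}\log(e/\rho))$ and
$\log(1/t)=(1+o(1))\log(1/\rho)$. It remains to use
$\cB\subseteq\cC_{\log2}$, the bound $K^*\le K+\kappa/4$, and, under
(A2), the bound $K^*\le K+\sqrt\rho/2$.
\end{proof}

Adding the nonlinear constraint of $\cC_\kappa$ to $\cB$ thus gives
bounds that are never weaker than those of~\cite{CPS} and that have
the better guarantee. After introducing variables for the positive
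parts, this constraint is convex quadratic. For rational data, the
guarantee is attained in polynomial time. Indeed, we may replace
$\kappa$ by a rational $K\in[\kappa,\min\{\kappa+\rho,\log 2\}]$. The
point $\beta^0$ satisfies all constraints of $\cC_K$ with slack at
least $\kappa q$, so the ellipsoid method~\cite{GLS} yields a valid
bound that overestimates $\Delta_c(\cC_K)$ by an arbitrarily small
relative error.

\subsection{Bounds on the Poisoning Variables}
\label{sec:poison}

The attack in Theorem~\ref{thm:inner} is flexible enough to let us
prescribe one of its points. For the poisoning scores, \cite{CPS}
describes the interval spanned by
$\{\beta^\top x:\beta\in\cB,\,x\in\cX\}$, which is computed by
enumerating the $2^{d-1}$ vertices of~$\cX$.

\begin{prop}\label{prop:poison}
Suppose that \textup{(A1)} holds and that $q\ge200$.
\begin{enumerate}
\item[(a)] The interval obtained by vertex enumeration is at most
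  $O(\rho^{-1}\log(e/\rho))$ times as wide as the range of $\Xi$.
\item[(b)] Every valid interval for $\alpha_k^p$ contains
  $\sigma(\theta)$ for all $\theta=s_k^p(\beta^0)^\top x$ with
  $x\in\cX$ and $\theta<\kappa(q-100)$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\beta=(1-t)\beta^0+t\beta'$ with $\beta'\in\cC_K$ and
$K=\log2$. Consider a labeled point of $\cX$ whose signed margin
$\theta$ under $\beta$ satisfies
\begin{equation}\label{eq:t2}
  tN\bigl(K^*\log(1/t)+100\bigr)+\theta_+\le\kappa(q-100).
\end{equation}
We claim that it occurs in an attack that induces $\beta$. To see
this, add a second point with the opposite label and $\beta^\top x=0$,
which exists because $T_\pm\ge1.8$. Including both contributions in
$v$ increases $P$ in~\eqref{eq:PQ} by at most $3/2$ and $Q$ by at most
$\theta_++\kappa$. Hence,
\[
  P\le\frac{q-100}{60}+\frac32\le\frac{q-2}{60},\qquad
  P+Q\le\kappa(q-100)+\frac32+\kappa\le\kappa(q-2),
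\]
and Lemma~\ref{lem:cancel} applies with $r=q/2-1$. Taking
$\beta'=\beta^0$ and $t$ small proves~(b).

For~(a), choose $t$ with $tN(K^*\log(1/t)+100)=\kappa q/2$. Every
$x\in\cX$ has a nonpositive margin for one of the two labels.
By~\eqref{eq:t2}, the set $\Xi$ thus contains
$((1-t)\beta^0+t\beta')^\top x$ for all $x\in\cX$ and
$\beta'\in\cB\cup\{\beta^0\}$. Consequently, each number
$t(\beta')^\top x$ with $\beta'\in\cB$ has the form $\xi-(1-t)\xi'$
with $\xi,\xi'\in\Xi$. The enumerated interval is therefore at most
$2/t$ times as wide as the range of $\Xi$.
\end{proof}

Part~(b) shows that the bounds on $\alpha^p$ have to be close to
$[0,1]$ if the budget is large and the clean model takes large scores
of both signs on the box. This is in line with the widths reported
in~\cite{CPS}.

\section{Lower Bounds}
\label{sec:lower}

All results of this section come from one family of instances. We
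describe it in Section~\ref{sec:construction}, analyze it in
Section~\ref{sec:properties}, and draw the conclusions in
Sections~\ref{sec:hardclean} and~\ref{sec:hardpoison}. The reduction
starts from the following result. A vertex set of a hypergraph is a
\emph{cover} if it meets every edge, and it is \emph{independent} if
it contains no edge.

\begin{thm}[Dinur, Guruswami, Khot, and Regev~\cite{DGKR}]\label{thm:dgkr}
Let $k\ge3$ and $\eps'>0$ be fixed. Given a hypergraph $(V,E)$ whose
edges are nonempty and have at most $k$ vertices, it is NP-hard to
distinguish the case that there is a cover of size at most
$(1/(k-1)+\eps')|V|$ from the case that all independent sets have size
at most $\eps'|V|$.
\end{thm}

This is the content of Lemmas~4.2 and~4.3 in the preprint version
of~\cite{DGKR}, with vertex weights removed by duplication as noted
there. We speak of a \emph{yes-instance} if there is a cover of size
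at most $|V|/(k-2)$ and of a \emph{no-instance} if all independent
sets have size at most $|V|/k$. These two cases are NP-hard to
distinguish. We may assume $E\ne\emptyset$ and, by taking disjoint
copies, $|V|\ge k$.

\subsection{Construction}
\label{sec:construction}

We fix rational numbers $\rho$, $a$, $\pi$ and an integer $k$ with
\[
  0<\rho\le1,\quad 0<a\le\tfrac1{10},\quad
  0<\pi\le\min\{\rho,a,10^{-3}\},\quad k\ge\pi^{-3},
\]
and we set $\lambda:=1$ as well as
\[
  \eps:=1/k,\qquad \omega:=1-a-\pi-\eps>0.89,\qquad
  \ell:=\log(\omega/\pi)>6 .
\]
Given $(V,E)$, let $J:=|E|+|V|+1$, $M:=J/\eps^2$, and $d:=|V|+2$. For
$u=(\tau,z)\in\R\times\R^V$, we write $m_v:=\tau+z_v$, and $\bar m_I$
denotes the average of $m_v$ over $I\subseteq V$. We consider the
following linear forms $b^\top u$ with weights $\omega_b$ that sum to
one.
\begin{center}
\begin{tabular}{lll}
\toprule
Type & Form $b^\top u$ & Weight $\omega_b$\\
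\midrule
anchor & $0$ & $a$\\
outlier & $\tau$ & $\pi$\\
vertex, for $v\in V$ & $-m_v$ & $\omega/|V|$\\
wall, for $I\in E$ & $M\bigl((1-2\eps)\tau-\bar m_I\bigr)$ & $\eps/J$\\
wall, for $v\in V$ & $-Mm_v$ & $\eps/J$\\
wall & $M(\bar m_V-\tau)$ & $\eps/J$\\
\bottomrule
\end{tabular}
\end{center}
We have $\|b\|_\infty\le M$ for the walls and $\|b\|_\infty\le1$
otherwise. Let $x^c:=(1,\frac12,\dots,\frac12)$. For each form, the
clean data contain $\omega_bn/2$ copies of $x^c+(0,b)/(2M)$ with
label~$0$ and equally many copies of $x^c-(0,b)/(2M)$ with label~$1$.
All these points lie in $\cX$. With
$\Gamma:=3M|V|(|V|+1)/\pi$, we take the smallest
$n\ge10\Gamma^2/\eps$ for which these multiplicities and $\rho n/2$
are integers, and we set $q:=\rho n$. The size of the instance is
polynomial in that of the hypergraph.

We describe a classifier $\beta$ by the coordinates
\[
  \zeta:=\beta^\top x^c,\qquad u=(\tau,z):=\frac{(\beta_2,\dots,\beta_d)}{2M}.
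\]
The observations belonging to $b$ then have the margins
$b^\top u\pm\zeta$, and the scores on $\cX$ fill the interval with end
points $\zeta\pm M\|u\|_1$. We call $\beta$ \emph{centered} if
$\zeta=0$ and $\|u\|_\infty\le|V|/\pi$. A centered classifier
satisfies $\|\beta\|_1\le\Gamma$ and hence
\begin{equation}\label{eq:small}
  2\|\beta\|_2^2\le\eps n/5,\qquad 2\|\beta\|_\infty\le\eps n/5 .
\end{equation}

The idea is the following. The outliers are misclassified, and their
contribution to~\eqref{eq:slack} grows with $\tau$. To increase
$\tau$, the attacker has to compensate by moving many other margins
close to the minimizer $-1-\kappa$ of $\psi$. The walls permit this
only for the vertices of an independent set.

\subsection{Properties of the Instances}
\label{sec:properties}

\begin{lem}\label{lem:walls}
Every $\beta\in\cS\cup\{\beta^0\}$ satisfies
\begin{equation}\label{eq:walls}
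  \bar m_I\ge(1-2\eps)\tau-\eps,\qquad m_v\ge-\eps,\qquad
  \bar m_V\le\tau+\eps
\end{equation}
for all $I\in E$ and $v\in V$. Moreover,
\begin{equation}\label{eq:zeta}
  -2\eps\le\tau\le1/\pi,\qquad |\zeta|\le2/a,\qquad
  \tanh(|\zeta|/2)\le2\rho/a .
\end{equation}
\end{lem}

\begin{proof}
By Proposition~\ref{prop:valid}, we have
$\sum_i(\theta_i)_++2\|\beta\|_2^2\le\kappa N\le n$. Since
$(\theta+\zeta)_++(\theta-\zeta)_+\ge2\theta$, every form satisfies
$\omega_b\,b^\top u\le1$. For the walls, this is~\eqref{eq:walls},
which implies $\tau\ge-2\eps$. For the outliers, it is $\tau\le1/\pi$.
The anchors contribute $an|\zeta|/2$ to $\sum_i(\theta_i)_+$, so
$|\zeta|\le2/a$.

The first component of $\nabla\cL(\beta)$ is
\[
  \frac n2\sum_b\omega_b\bigl(\sigma(b^\top u+\zeta)-\sigma(b^\top u-\zeta)\bigr).
\]
All summands have the sign of $\zeta$, and the anchors contribute
$\frac{an}2\tanh(\zeta/2)$. By stationarity, the absolute value of
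this component is at most $q/2+2|\beta_1|\le q/2+\sqrt{2n}\le q$,
where we use $n\ge8/\rho^2$.
\end{proof}

\begin{lem}\label{lem:clean}
The instance satisfies \textup{(A1)} and \textup{(A2)}. The
$\tau$-coordinate of $\beta^0$ satisfies $|\tau^0-\ell|\le4\pi$.
\end{lem}

\begin{proof}
The convex function $f(\tau):=\pi\phi(\tau)+\omega\phi(-\tau)$ is
minimized at $\ell$. At the centered classifier with $\tau=\ell$ and
$z=0$, all wall forms are nonpositive. Hence, \eqref{eq:small} gives
\begin{equation}\label{eq:Fup}
  F(\beta^0)\le n\bigl(a\log2+f(\ell)+\eps\bigr).
\end{equation}
On the other hand, Jensen's inequality bounds the losses of the
anchors, outliers, and vertex observations at $\beta^0$ from below by
$an\log2$, $\pi n\phi(\tau^0)$, and $\omega n\phi(-\bar m_V)$,
respectively. By~\eqref{eq:walls}, we have
$\phi(-\bar m_V)\ge\phi(-\tau^0)-\eps$. Therefore,
\[
  f(\tau^0)-f(\ell)+\|\beta^0\|_2^2/n\le2\eps\le2\pi^3 ,
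\]
which implies (A2). We have
$f''(\ell)=\pi\omega/(\pi+\omega)\ge0.99\pi$ and $|f'''|\le f''$, so
that $f''\ge\pi/3$ holds on $[\ell-1,\ell+1]$. Thus,
$\frac\pi6\min\{1,|\tau^0-\ell|\}^2\le2\pi^3$, which gives
$|\tau^0-\ell|\le4\pi$.

Finally, \eqref{eq:Fup} bounds the total loss of the vertex
observations by
\[
  n(f(\ell)+\eps)\le n\pi(\ell+1.01)+\eps n\le0.008\,n .
\]
Since $\phi(-2)>0.12$, at most $0.07n$ of them have a margin
above~$-2$. Each class contains more than $0.44n$ vertex observations,
and (A1) follows.
\end{proof}

\begin{lem}\label{lem:yes}
For a yes-instance, there is a centered $\beta\in\cS$ with
$\tau=\kappa\omega/\pi$. Moreover, the range of $\Xi$ has width at
least $2M|V|$.
\end{lem}

\begin{proof}
Let $U$ be a cover with $\mu:=|U|/|V|\le1/(k-2)$. We set $\zeta:=0$,
$\tau:=\kappa\omega/\pi>240$, and
\[
  m_v:=\begin{cases}
    1+\kappa, & v\notin U,\\
    1+\kappa+(\tau-1-\kappa)/\mu, & v\in U .
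  \end{cases}
\]
The classifier is centered because $\mu\ge1/|V|$. We have
$\bar m_V=\tau$, and every edge satisfies
\[
  \bar m_I\ge1+\kappa+\frac{\tau-1-\kappa}{k\mu}\ge(1-2\eps)\tau .
\]
Hence, all wall forms are nonpositive. Since $|z_v|\ge2$ holds for
$v\notin U$, we also have $T:=T_\pm=M\|u\|_1\ge M|V|$.

We now estimate the gradient. From
\[
  \nabla F(\beta)=\frac n{2M}\sum_b\omega_b\,\sigma(b^\top u)\,(0,b)+2\beta
\]
and~\eqref{eq:small}, we get
$\|\nabla F(\beta)\|_\infty\le n(\eps^2/2+\eps/2+\eps/5)\le\eps n$.
Next, consider
$\beta^\top\nabla F(\beta)=\sum_i\psi(\theta_i)+2\|\beta\|_2^2$. The
outliers contribute $n\pi\psi(\tau)=n\kappa\omega+n\pi\psi(-\tau)$,
and the vertices outside $U$ contribute $-n\kappa\omega(1-\mu)$. The
anchors contribute zero. The remaining observations form a fraction
$\omega\mu+\eps$ of the data and have $\psi\in[-\kappa,0]$. Thus,
\[
  |\beta^\top\nabla F(\beta)|\le n\bigl(\pi|\psi(-\tau)|+2\eps\bigr)\le q/50 .
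\]

We place one poisoning point with label~$1$ at $x^+$ and one with
label~$0$ at $x^-$. Let $v$ be the sum of $\nabla F(\beta)$ and their
two gradient contributions. Then $\|v\|_\infty\le\eps n+1\le2\eps n$
and $|\beta^\top v|\le q/50+2\kappa$. With $r:=q/2-1\ge q/3$ and
$w:=-v/r$, we obtain
\[
  \|w\|_\infty\le6\eps/\rho\le1/120,\qquad |\beta^\top w|\le1/2,\qquad
  \nu_\pm(w)\le4T\|w\|_\infty .
\]
Hence, Lemma~\ref{lem:two} applies with $\eta=1/30$, and $r$ copies of
each of the resulting points complete an attack that induces $\beta$.
This attack contains the scores $\pm T$.
\end{proof}

\begin{lem}\label{lem:no}
For a no-instance, let $\beta\in\cS$ and
$\tau':=(1-2\eps)\tau-\eps-|\zeta|$. If $\tau'\ge\ell$, then
\begin{equation}\label{eq:no}
  \pi\,\psi(\tau')\bigl(1-e^{\ell-\tau'}\bigr)\le\kappa(\rho+2\eps).
\end{equation}
Moreover, the range of $\Xi$ has width at most $26\eps M|V|/\pi$.
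\end{lem}

\begin{proof}
We call a vertex \emph{low} if $m_v<(1-2\eps)\tau-\eps$.
By~\eqref{eq:walls}, the low vertices form an independent set, so
there are at most $\eps|V|$ of them.

Let $\tau'\ge\ell>1+\kappa$. The outliers have margins of at least
$\tau'$, and the observations of the vertices that are not low have
margins of at most $-\tau'$. By the monotonicity properties of $\psi$,
these two groups contribute at least
$n\pi\psi(\tau')+n\omega\psi(-\tau')$ to~\eqref{eq:slack}. The anchors
contribute a nonnegative amount because
$\psi(\zeta)+\psi(-\zeta)=\zeta\tanh(\zeta/2)$. The remaining
observations contribute at least $-2\kappa\eps n$. Since
$\omega\psi(-\tau')=-\pi e^{\ell-\tau'}\psi(\tau')$, we
obtain~\eqref{eq:no}.

For the second claim, let $\beta\in\cS$ be arbitrary. By
Lemma~\ref{lem:walls}, we have $z_v\ge-2/\pi$ for all vertices and
$z_v\ge-3\eps/\pi$ for those that are not low. The average of
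$(z_v)_-$ is therefore at most $5\eps/\pi$. The average of $z_v$ is at
most $\eps$, so that $\|z\|_1\le11\eps|V|/\pi$. Using $\eps|V|\ge1$,
$|\tau|\le1/\pi$, and $|\zeta|\le2/\pi$, we conclude that all scores
satisfy
\[
  |\beta^\top x|\le|\zeta|+M\|u\|_1\le13\eps M|V|/\pi .\qedhere
\]
\end{proof}

\subsection{Bounds on Coefficients and Clean Margins}
\label{sec:hardclean}

We can now show that both constants that Corollary~\ref{cor:factor}
gives under (A2) are best possible.

\begin{thm}\label{thm:hard}
For every $\eps_0\in(0,1)$, there is a $\rho_0>0$ such that the
following statements hold for every fixed rational
$\rho\in(0,\rho_0)$ and for instances with $\lambda=1$ and $q=\rho n$
that satisfy \textup{(A1)} and \textup{(A2)}.
\begin{enumerate}
\item[(a)] It is NP-hard to compute an upper bound on $\beta_2$ with
  factor $(1-\eps_0)\rho^{-1}\log(1/\rho)$.
\item[(b)] There is an instance on which the bound on $\beta_2$
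  obtained from $\cB$ has no factor smaller than
  $(1-\eps_0)\frac{\log2}{\kappa}\rho^{-1}\log(1/\rho)$.
\item[(c)] It is NP-hard to compute a valid interval for $\beta_2$
  that is at most $(1-\eps_0)\rho^{-1}$ times as wide as the exact
  range.
\end{enumerate}
The same holds with the margin of a given clean observation in place
of $\beta_2$.
\end{thm}

\begin{proof}
Since $\beta_2=2M\tau$, we may consider $\tau$. We take
$a:=1/\lceil\rho^{-1/2}\rceil$ and $k:=\lceil\pi^{-3}\rceil$, with
$\pi:=\rho$ in (a) and (b) and $\pi:=\rho^2$ in (c). All asymptotic
statements refer to $\rho\to0$ and are uniform in the hypergraph. We
have $\omega=1-o(1)$, and~\eqref{eq:zeta} gives $|\zeta|=O(\sqrt\rho)$
on $\cS\cup\{\beta^0\}$.

(a) Here, $\ell=(1+o(1))\log(1/\rho)$. Consider a no-instance and
$\beta\in\cS$. If $\tau'\ge\ell$, then
$\psi(\tau')\ge\psi(\ell)=(1-o(1))\ell$, and~\eqref{eq:no} yields
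$\tau'-\ell\le(\kappa+o(1))/\ell$. This inequality is trivial if
$\tau'<\ell$. With Lemma~\ref{lem:clean}, we obtain
\begin{equation}\label{eq:nodisp}
  \max_{\beta\in\cS}\tau-\tau^0\le\frac{\kappa+o(1)}{\log(1/\rho)} .
\end{equation}
An upper bound with the stated factor is therefore at most
$(1-\eps_0+o(1))\kappa/\rho$. For a yes-instance, every valid upper
bound is at least $(1-o(1))\kappa/\rho$ by Lemma~\ref{lem:yes}. For
small $\rho$, such a bound thus distinguishes the two cases of
Theorem~\ref{thm:dgkr}.

(b) The complete $k$-uniform hypergraph on $k^2$ vertices is a
no-instance, so~\eqref{eq:nodisp} holds for it. Let $\beta$ be the
centered classifier with $z=0$ and $\tau=\omega\log2/\rho$. Its wall
forms are nonpositive. For small $\rho$, \eqref{eq:small} gives
\[
  \cL(\beta)+2\|\beta\|_2^2
  \le n\bigl((1-\rho)\log2+e^{-\tau}+\eps/5\bigr)\le n\log2 .
\]
This implies the last constraint of $\cB$. By the Cauchy--Schwarz
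inequality, it also implies
$H(\|\beta\|_2)\le\cL(\beta)+2\|\beta\|_2^2+q\log2\le N\log2$, i.e.,
$\|\beta\|_2\le R$. Finally,
$2\|\beta\|_\infty\le q/4\le C_j^y$. Hence, $\beta\in\cB$ and
$\tau-\tau^0=(\log2-o(1))/\rho$. Comparing this
with~\eqref{eq:nodisp} proves the claim.

(c) For a no-instance, either $\tau'\le2\ell$ holds or~\eqref{eq:no}
gives $\tau'\le(\kappa+o(1))/\rho$. Since $\tau\ge-2\eps$, the exact
range has width at most $(\kappa+o(1))/\rho$. For a yes-instance, the
range contains $\kappa\omega/\rho^2$ by Lemma~\ref{lem:yes}, and it
contains $\tau^0=O(\log(1/\rho))$ by Theorem~\ref{thm:inner}. Its
width is thus at least $(\kappa-o(1))/\rho^2$, and we conclude as
in~(a).

An outlier with label~$0$ has the margin $\tau+\zeta$. As
$|\zeta|=O(\sqrt\rho)$ holds for all classifiers used above, the same
estimates apply to this margin.
\end{proof}

\subsection{Bounds on the Poisoning Scores}
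\label{sec:hardpoison}

The last result does not require $\rho$ to be small. It shows that the
guarantee in Proposition~\ref{prop:poison}(a) has no polynomial-time
counterpart unless $\mathrm{P}=\mathrm{NP}$.

\begin{thm}\label{thm:scores}
Let $\rho\in(0,1]$ be rational and let $\gamma\ge1$, both fixed. It is
NP-hard to compute an interval that contains $\Xi$ and is at most
$\gamma$ times as wide as the range of $\Xi$. This holds even for
instances with $\lambda=1$ and $q=\rho n\ge200$ that satisfy
\textup{(A1)} and \textup{(A2)}.
\end{thm}

\begin{proof}
We take $a:=1/10$, $\pi:=\min\{\rho,10^{-3}\}$, and an integer
$k>\max\{\pi^{-3},26\gamma/\pi\}$. Then $q\ge10\rho/\eps\ge200$. For a
no-instance, Lemma~\ref{lem:no} shows that the computed interval has
width at most $26\gamma M|V|/(k\pi)<M|V|$. For a yes-instance, its
width is at least $2M|V|$ by Lemma~\ref{lem:yes}. The claim follows
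from Theorem~\ref{thm:dgkr}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For balanced poisoning labels and under (A1), convex preprocessing
describes the set of attainable classifiers up to a dilation that
depends only on the poisoning ratio. Under (A2) and for small ratios,
the worst-case guarantee of the bounds in~\cite{CPS} can be improved
by the factor $\log2/\kappa$, and by no larger factor in polynomial
time unless $\mathrm{P}=\mathrm{NP}$. For the poisoning scores, no
constant factor is possible under the same complexity assumption.

The constant $100$ in~\eqref{eq:t} has not been optimized. For
$\rho\le20\,\%$, it leads to factors above $2000$, so
Theorem~\ref{thm:inner} does not give useful numerical estimates for
the datasets in~\cite{CPS}. Our results also concern bounds that hold
for all feasible points. They do not cover bounds that use an
objective cutoff or that are valid only in a node of a
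branch-and-bound tree.

Two gaps remain. If only the width of an interval is measured, the
best polynomial-time factor lies between $(1-o(1))\rho^{-1}$ and
$O(\rho^{-1}\log(1/\rho))$, provided that $\mathrm{P}\ne\mathrm{NP}$.
Without (A2), the optimal leading constant for one-sided bounds lies
between $1$ and $5/4$.

\end{document}
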